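# A Splitting Principle for Optimal Sparse Dictionaries and the Lifetime of an Atomic Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

The atomic theory of Peng, Kleinberg and Garg predicts that an atomic feature, once learned by a sparse dictionary, survives in all larger dictionaries. We study how far this holds for their $k$-sparse reconstruction loss. First, we prove a *splitting principle*. Take any data in $\mathbb R^d$ with a constant share of isotropic Gaussian noise, and an optimal dictionary of size $m$ with $k\log m\le d$. Once $m\gg kd/p$, no latent correlates appreciably with any concept of prevalence $p\le 1/2$.

Second, this threshold is tight up to logarithms under the atomic theory itself. Here we assume random atoms in superposition, fixed $k$, regular zero-mean coefficients, co-occurring atoms, and Zipf-like prevalences that drop by a constant factor at the sizes considered. An optimal dictionary then recovers the activations of all but about $m/d$ of the top $m$ atoms, and it loses the *most* prevalent ones. Two optimal overcomplete dictionaries share most activations when their sizes differ by a factor well below $d$, and almost none when the factor is well above $d$. They share almost all directions in both cases. Third, in the same model, a conditioning constraint restores stability at vanishing cost in loss. The results concern optimal sparse codes rather than one-layer encoders.

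## 1. Introduction

Sparse dictionaries are a standard tool for finding features in language models. Their usefulness depends on what happens to a feature when the dictionary grows. If it persists, one large dictionary can describe a model at every level of detail. If it breaks into pieces, each size reveals different features.

There is evidence for both views. Sparse autoencoders (SAEs) are often observed to split features (Bricken et al., 2023; Leask et al., 2025). Peng et al. (2026a) instead derive a *stability principle* from the hypothesis that representations are sparse combinations of $M$ atoms, and they support it experimentally. For orthonormal atoms, they prove that an optimal dictionary of size $m$ consists of the $m$ most prevalent atoms.

Orthonormality forces $m\le d$, whereas dictionaries in practice have $m>d$. Peng et al. (2026b) allow superposition, but optimize only over well-conditioned dictionaries. They recover atoms whose prevalence exceeds a multiple of the total prevalence beyond rank $m$. Under Zipf's law with $m\le\sqrt M$ and $M$ large, no atom meets that condition.

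Existing explanations of splitting rely on additional structure. This includes hierarchy (Chanin et al., 2024), multi-dimensional features (Michaud et al., 2025), or an $\ell_1$ penalty with enough columns for every ray of the data (Bach et al., 2008; Dorrell, 2026). In the allocation model of Michaud et al. (2025), a discrete one-dimensional feature needs only one latent.

We show that even a true, one-dimensional atom splits, and we find the size at which it does. In the model we study, **the atom of rank $j$ is learned near size $j$ and lost near size $jd$**, up to logarithmic factors.

### 1.1. Deriving Splitting from the Loss

Suppose a column $b$ is used on a fraction $p$ of inputs. Replace it by the two columns $b\pm\varepsilon v$, and let each input choose between them. The choice conveys one bit about the residual and uses no extra sparsity. One bit removes about a $1/d$ share of a $d$-dimensional residual, so the extra column is worth about $p/d$. But adding a column to an optimal dictionary is worth only $O(k/m)$. Our results make this comparison rigorous and show that it gives the right threshold.

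**Splitting.** For any distribution whose residuals are rarely small, no latent of an optimal dictionary tracks a concept much more prevalent than $kd/m$ (Theorem 2.1). Gaussian noise guarantees such residuals (Corollary 2.2).

**A window of atoms.** Take random atoms, fixed $k$, noise, and Zipf-like prevalences with a gap at rank $m$. Under quantitative versions of the assumptions of Peng et al. (2026a), the recovered ranks run from about $m/d$ to $m$ (Theorem 2.3). The theorem also has versions without the gap and without noise.

**The range of stability.** In that model, most activations persist until the dictionary has grown by a factor of about $d$. Directions persist beyond that point, so a cosine test misses the failure (Corollary 2.4).

**A repair.** In that model, optimizing over well-conditioned dictionaries recovers almost all of every prefix of the top $m$ atoms (Theorem 2.5).

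### 1.2. Overview of Proofs

The splitting argument is short. Splitting a codeword is a classical step in vector quantization (Linde et al., 1980), and our conclusion is related to the equal-distortion principle of Gersho (1979).

Most of the work is in showing that few other atoms are lost. This requires controlling the global optimum to accuracy about $1/d$, although individual atoms interfere at scale $1/\sqrt d$. The dictionary may be arbitrarily ill-conditioned. Its span is typically all of $\mathbb R^d$, so the singular value argument for orthonormal atoms gives nothing.

We replace that argument by an inequality saying that $m$ columns can sparsely represent only about $m$ random atoms (Lemma B.1). It is an approximate counterpart of the dimension count of Sitharam et al. (2014). A greedy argument then reduces the nonlinear code to the approximation of single atoms (Lemma B.2). Finally, counting identifies the columns and their activations (Lemmas B.3 and B.4). That step builds on the method of intersecting support subspaces (Garfinkle and Hillar, 2019; Peng et al., 2026a,b).

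### 1.3. Discussion

**Contribution to the theory of features.** Stability and splitting both follow from the atomic theory, at different scales. Splitting is therefore not by itself evidence against atoms. Our results contradict neither of the recovery theorems above. They show that some restriction, such as the conditioning assumption of Peng et al. (2026b), is needed for activations to remain stable.

**Contribution to the use of dictionaries.** Optimizing reconstruction more successfully can destroy coarse features. The dictionaries of Peng et al. (2026a) differ in size by a factor of at most 64, with $d\ge3072$. Their observed stability is thus consistent with our results, but it need not extend to much larger ratios.

## 2. Deriving the Lifetime of an Atomic Feature

**Formalizing dictionary learning.** Let $x\in\mathbb R^d$ have a finite second moment. For $B=[b_1,\dots,b_m]$ with unit columns, we use the loss of Peng et al. (2026a):

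$$\mathcal L(B)=\mathbb E\Big[\min_{\|z\|_0\le k}\|x-Bz\|^2\Big],\qquad \mathcal L_m^*=\inf_B\mathcal L(B).$$

Call $B$ *near-optimal* if $\mathcal L(B)\le\mathcal L^*_m+1/m$. This includes every global minimizer.

The *code* $z=z(x)$ is any measurable choice of minimizer whose active columns are linearly independent. Its coordinates, the *latents*, have finite second moments. The residual is $r=x-Bz$. We write $\operatorname{corr}$ for Pearson correlation, taken to be zero if either variable is constant.

### 2.1. Splitting Under Any Distribution

**Theorem 2.1** (Splitting principle). *Let $B$ be any dictionary of size $m$, and let $\rho>0$. Put*

$$\Delta=\mathcal L(B)-\mathcal L^*_{m+1},\qquad \delta=\Pr(\|r\|<\rho),\qquad F=4d\Delta/\rho^2 .$$

*Every latent $z_i$ satisfies the following.*

*(a)* $\big(\mathbb E[|z_i|\,\|r\|]\big)^2\le\frac\pi2 d\Delta\,\mathbb Ez_i^2$.

*(b) For every nonconstant random variable $h\in[0,1]$,*

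$$\operatorname{corr}(z_i,h)^2\le\frac{2F+4\delta}{\operatorname{Var}h}.$$

*(c) For every $\bar z\ge\rho$,*

$$\Pr(0<|z_i|\le\bar z)\le\delta+F\log_2\big(8\bar z\sqrt d/\rho\big).$$

*If $B$ is near-optimal and $\mathbb E\|x\|^2\le1$, then $\Delta\le2k/m$. All of this also holds when codes are required to be nonnegative.*

**Corollary 2.2** (Noise forces splitting). *Let $x=y+\sqrt{\nu/d}\,g$, where $y$ is arbitrary, $g$ is an independent standard Gaussian, $\nu>0$ and $\mathbb E\|x\|^2\le1$. Suppose $d\ge5k+4$. For every near-optimal dictionary and every nonconstant $h\in[0,1]$,*

$$\max_i\operatorname{corr}(z_i,h)^2\le\frac{60\,kd}{\nu\,m\operatorname{Var}h}\;m^{2(k+1)/(d-k)} .$$

The last factor is at most an absolute constant when $k\log m\le d$. Taking $h$ to be the indicator of a concept of prevalence $p\le1/2$ then gives the threshold $m\approx kd/(\nu p)$. The factor never exceeds $\sqrt m$, so every fixed concept is lost in all sufficiently large dictionaries. The proofs are in Section A.

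### 2.2. The Window of Recovered Atoms in Superposition

Fix an integer $k\ge1$ and a constant $c\in(0,1)$. Draw atoms $a_1,\dots,a_M$ independently and uniformly from the unit sphere in $\mathbb R^d$, and hold them fixed. Samples have the form

$$x=\sum_{j\in S}w_ja_j+\sqrt{\nu/d}\;g,\qquad |S|=k,\quad 0\le\nu\le1 .$$

Here $g$ is an independent standard Gaussian, and $w_j=0$ for $j\notin S$. The law of $w$ is chosen independently of the atoms. Write $p_j=\Pr(j\in S)$, with $p_1\ge\dots\ge p_M$ and $p_{M+1}=0$. We assume:

- **(A1) Coefficients.** Given $S$, the active coefficients are uncorrelated, with mean zero and variance one. They satisfy $c\le|w_j|\le1/c$ and have joint density at most $1/c$.
- **(A2) Co-occurrence.** $\Pr(S=T)\ge c\prod_{j\in T}p_j$ for every $k$-set $T$.
- **(A3) Zipf-like prevalence.** $p_j\ge c/(j\log M)$ for every $j$.

Our error parameter measures how clearly the top $m$ atoms stand out:

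$$\kappa=\inf_{0<\eta\le1}\Big[\frac1{\eta^2d}+\sum_{j\le m:\ p_j<(1+2\eta)p_{m+1}}p_j\Big].$$

Say there is a *gap at $m$* if $p_{m+1}\le(1-c)p_m$. Taking $\eta=c/2$ then gives $\kappa=O(1/d)$.

For examples, draw $k$ indices independently with probabilities $q_j$, and condition on their being distinct. In both cases below, $p_j\propto q_j(1-O(q_j))$, and (A2) and (A3) hold for large $M$ and small $c$.

- If $q_j\propto2^{-\lfloor\log_2j\rfloor}$, there is a gap at every size $m=2^t-1$.
- If $q_j\propto1/j$, taking $\eta=d^{-1/3}$ gives $\kappa=O(d^{-1/3})$ at every size $m\ge d$.

We measure recovery of an atom's direction and of its activation by

$$e_j=\min_{i,\pm}\|a_j\pm b_i\|,\qquad R_j=\max_i\operatorname{corr}(z_i,w_j)^2 .$$

Let $\Lambda=C(\log M)^C$, where $C=C(k,c)$ is sufficiently large. From now on assume $M\ge3$ and $\Lambda\le d\le m\le M$. The next three results hold on a single event of probability at least $1-1/M$ over the atoms.

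**Theorem 2.3** (Window of recovery). *Under (A1)–(A3), every near-optimal dictionary of size $m$ satisfies the following.*

*(a) It reconstructs the top $m$ atoms and finds their directions:*

$$\mathbb E\Big\|Bz-\sum_{j\le m}w_ja_j\Big\|^2\le\Lambda\kappa,\qquad\sum_{j\le m}p_je_j^2\le\Lambda\kappa .$$

*(b) It recovers their activations, up to a total deficit of $\Lambda\kappa m$:*

$$\sum_{j>m}R_j\le\sum_{j\le m}(1-R_j)\le\Lambda\kappa m .$$

*(c) If $\nu>0$, it loses the most prevalent atoms:*

$$R_j\le\Lambda\frac{jd}{\nu m}\qquad\text{for every }j .$$

*(d) If $\nu=0$ and $\Pr(S\subseteq[m]\mid j\in S)\le\psi$ for every $j$, then for every $n\le m$,*

$$\frac1n\sum_{j\le n}R_j\le4\psi+\Lambda\Big(\frac{nd}m+\kappa\Big).$$

Suppose there is a gap at $m$ and $\nu$ is constant. By (c), every atom of rank $j\ll m/(\Lambda d)$ has $R_j\approx0$. By (b), most of the first $n$ atoms have $R_j\approx1$ whenever $\Lambda m/d\ll n\le m$. So Corollary 2.2 is tight up to logarithms for fixed $k$. By (a), the dictionary still reconstructs the lost atoms, in the mean-square sense, although no single latent carries one.

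Part (d) shows that unlearned atoms can play the role of noise. In both examples, $\psi=O((\log m/\log M)^{k-1})$. This tends to zero when $k\ge2$ and $\log m=o(\log M)$.

We can now state the range of the stability principle in terms of observable quantities.

**Corollary 2.4** (Range of stability). *Assume (A1)–(A3) and $\nu\ge c$. Let $B,B'$ be near-optimal, of sizes $d\le m\le m'\le M$, with gaps at both sizes. Then*

$$1-\Lambda\frac{m'}{md}\;\le\;\frac1m\sum_{i\le m}\max_{i'}\operatorname{corr}(z_i,z'_{i'})^2\;\le\;\Lambda\Big(\frac{md}{m'}+\frac1d\Big).$$

*Whatever the ratio $m'/m$,*

$$\frac1m\sum_{i\le m}\max_{i'}\langle b_i,b'_{i'}\rangle^2\ge1-\frac\Lambda d .$$

These two results are asymptotic. They use fixed sparsity and zero-mean coefficients, and the thresholds match only at sizes with a gap. Theorem 2.1 has none of these restrictions. The proofs are in Sections B and C.

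### 2.3. Restoring Stability

Following the lower restricted isometry condition of Peng et al. (2026b), call $B$ *$\gamma$-conditioned* if $\|Bv\|\ge\gamma\|v\|$ for all $2k$-sparse $v$.

**Theorem 2.5** (Recovery of every prefix). *Assume (A1)–(A3), and let $0<\gamma\le1/2$. Let $B$ be $\gamma$-conditioned, with loss within $1/m$ of the best such dictionary of size $m$. Then $\mathcal L(B)\le\mathcal L_m^*+\Lambda\kappa$, and*

$$\frac1n\sum_{j\le n}(1-R_j)\le\frac{\Lambda\kappa}{\gamma^2}\qquad\text{for every }n\le m .$$

With a gap, any $\gamma\gg\sqrt{\Lambda/d}$ suffices. The proof is in Section C.

### 2.4. Testable Predictions

The theorems suggest three predictions for methods that come close to minimizing $\mathcal L$. We have not tested them.

> (P1: Ceiling) When residuals are rarely small, the frequency of the most active latent is at most about $kd/m$.

> (P2: Order of loss) As the dictionary grows, the most prevalent atoms lose their activations first, while their directions remain.

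> (P3: Repair) Conditioning the dictionary restores those activations and barely changes the loss.

## 3. Conclusion

For the $k$-sparse loss on noisy data, every fixed concept eventually loses its latent. In the atomic model with Zipf-like prevalences and gaps, a typical atom keeps its latent over a range of sizes spanning a factor of about $d$, and conditioning removes this limit. A one-layer encoder may be unable to choose between two nearly parallel columns. Whether this protects standard SAEs from the splitting described here remains open.

## A. Proof of Theorem 2.1 and Corollary 2.2

**The value of a column.** Take any dictionary with $m+1$ columns. Delete a uniformly random column, and give the zero code to the inputs that used it. Each input is affected with probability at most $k/m$, and its error is then $\|x\|^2$. If $\mathbb E\|x\|^2\le1$, this gives $\mathcal L_m^*\le\mathcal L_{m+1}^*+k/m$. Hence $\Delta\le2k/m$ for near-optimal $B$.

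Each construction below has $m+1$ columns and a $k$-sparse code, so it lowers the loss by at most $\Delta$. Column norms are immaterial, and each construction preserves nonnegativity. Let $v$ be uniform on the sphere. Writing a Gaussian as $\|g\|v$ and using $\mathbb E\|g\|\le\sqrt d$ gives

$$\mathbb E_v|\langle r,v\rangle|\ge\sqrt{2/(\pi d)}\,\|r\| .$$

**Part (a).** Replace $b_i$ by the two columns $b_i\pm\varepsilon v$. Each input keeps its coefficients and uses the better sign. Its error falls by $2\varepsilon|z_i||\langle r,v\rangle|-\varepsilon^2z_i^2$. Averaging over $x$ and $v$,

$$2\varepsilon\sqrt{2/(\pi d)}\;\mathbb E[|z_i|\,\|r\|]-\varepsilon^2\mathbb Ez_i^2\le\Delta .$$

Maximizing over $\varepsilon$ proves (a).

**Part (b).** Assume $z_i$ is nonconstant. Use (a) on the event $\|r\|\ge\rho$ and Cauchy–Schwarz on its complement:

$$\mathbb E|z_i|\le\Big(\sqrt{\pi d\Delta/(2\rho^2)}+\sqrt\delta\Big)\sqrt{\mathbb Ez_i^2}. \tag{1}$$

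Thus $f:=(\mathbb E|z_i|)^2/\mathbb Ez_i^2\le F+2\delta$. We have $|\operatorname{Cov}(z_i,h)|\le\mathbb E|z_i|$ and $\operatorname{Var}z_i\ge(1-f)\mathbb Ez_i^2$. If $f\le1/2$, these give $\operatorname{corr}(z_i,h)^2\le2f/\operatorname{Var}h$. If $f>1/2$, that bound is trivial.

**Part (c).** First consider the event $\{t<|z_i|\le2t,\ \|r\|\ge\rho\}$. Put $\mu=\rho\sqrt{2/(\pi d)}$ and $\varepsilon=2\mu/(3t)$. Add the column $b_i+\varepsilon v$. Use it in place of $b_i$ on those inputs in the event for which $z_i\langle r,v\rangle>0$.

On the event, $s=\varepsilon|z_i|$ lies in $[2\mu/3,4\mu/3]$. Averaged over $v$, each input in the event therefore gains at least

$$\tfrac12(2s\mu-s^2)\ge\tfrac49\mu^2\ge\frac{\rho^2}{4d}.$$

So the event has probability at most $F$.

Next consider $\{0<|z_i|\le\rho/(2\sqrt d),\ \|r\|\ge\rho\}$. Add the column $v$, and on this event replace $z_ib_i$ by $\langle r,v\rangle_+v$. Since $r\perp b_i$, the average gain is $\|r\|^2/(2d)-z_i^2\ge\rho^2/(4d)$. This event also has probability at most $F$.

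The range $0<|z_i|\le\bar z$ is covered by this last interval and $\lceil\log_2(2\bar z\sqrt d/\rho)\rceil$ intervals of the first kind. This proves (c). ∎

**Proof of Corollary 2.2.** For any fixed $y\in\mathbb R^n$ and $0<u<1$, the Chernoff bound gives $\Pr(\|y+g\|^2\le un)\le(eu)^{n/2}$. All reconstructions lie in a union of at most $m^k$ subspaces of dimension $k$. Apply the bound in their orthogonal complements, with $n=d-k$ and $u=e^{-1}m^{-2(k+1)/(d-k)}$. For $\rho^2=\nu u(d-k)/d$, this gives $\delta\le1/m$. Since $d/(d-k)\le5/4$,

$$F\le\frac{8kd}{\rho^2m}\le\frac{28\,kd}{\nu m}\,m^{2(k+1)/(d-k)} .$$

Now apply (b), noting that $\nu\le1$. ∎

## B. Proof of Theorem 2.3

Write $\ell=\log M$. The notation $O(\cdot)$ hides constants depending on $k$ and $c$. The notations $\lesssim$ and $\tilde O(\cdot)$ also hide a power of $\ell$. Let $P_U$ be the orthogonal projection onto $U$, and let $A_T$ be the matrix of atoms indexed by $T$.

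For a dictionary and an integer $K$, let $u_j\in[0,1]$ be the squared distance from $a_j$ to the nearest span of at most $K$ columns.

### B.1. How Many Atoms a Dictionary Can Represent

**Lemma B.1.** *With probability at least $1-1/M$, the following hold.*

*(i) $|\langle a_j,a_l\rangle|=O(\sqrt{\ell/d})$ for all $j\ne l$.*

*(ii) For all $1\le s\le n\le M$, all $K\ge1$, all $\eta\in(0,1]$, and every dictionary with at most $s$ columns,*

$$\sum_{s<j\le n}(1-u_j)\le(1+\eta)\sum_{j\le s}u_j+O\Big(\frac{nK\ell}{\eta d}\Big).$$

*Proof.* Part (i) follows from $\Pr(|\langle a_j,a_l\rangle|>t)\le2e^{-dt^2/2}$.

Part (ii) is trivial if $K>M$ or $\eta<1/M$. By rounding $\eta$ down, we may assume that $1/\eta\in[M]$. Fix one of the at most $M^4$ choices of $(s,n,K,\eta)$.

*Reduction to a projection.* Put $\omega_j=1+\eta$ for $j\le s$, and $\omega_j=1$ otherwise. Let $\tilde A=[\sqrt{\omega_j}\,a_j]_{j\le n}$. Then $\sum_{j\le n}\omega_ju_j=\|\tilde A-BZ\|_F^2$ for a matrix $Z$ with at most $s$ rows and $K$-sparse columns.

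Let $\Pi$ project $\mathbb R^n$ onto the row space of $Z$, and put

$$v=\sum_{j\le s}(1-\Pi_{jj}),\qquad N_{jl}=\sqrt{\omega_j\omega_l}\,\Pi_{jl}\mathbf 1_{j\ne l},\qquad X=\sum_{j,l}N_{jl}\langle a_j,a_l\rangle .$$

Since $\operatorname{tr}\Pi\le s$,

$$\sum_{j\le n}\omega_ju_j\ge\|\tilde A(I-\Pi)\|_F^2\ge n-s+\eta v-X .$$

It suffices to show that $X-\eta v\le O(nK\ell/(\eta d))$ for all such $\Pi$.

*One projection.* We have $\operatorname{tr}N=0$ and $\|N\|\le2$. Also $\sum_{j>s}\Pi_{jj}\le v$, so

$$\|N\|_F^2\le4\sum_j\Pi_{jj}(1-\Pi_{jj})\le8v .$$

Write $a_j=g_j/\|g_j\|$ with independent standard Gaussians $g_j$. Set $\lambda=(\mathbb E\|g_j\|)^2\ge d/2$. Then $\lambda X$ is the conditional expectation of $\sum N_{jl}\langle g_j,g_l\rangle$ given the atoms. For $t=\eta/32$, Jensen's inequality gives

$$\mathbb Ee^{t\lambda X}\le\det(I-2tN)^{-d/2}\le e^{2dt^2\|N\|_F^2}\le e^{t\lambda\eta v}.$$

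Therefore, for $y>0$,

$$\Pr(X-\eta v>y)\le e^{-\eta dy/64}. \tag{2}$$

*All projections.* We use the following bound (Warren, 1968; Pollack and Roy, 1993). A family of $q$ real polynomials of degree at most $D$ in $t\le q$ variables has at most $(8eDq/t)^t$ sign patterns in $\{-,0,+\}^q$.

Apart from the trivial case $\Pi=0$, we may delete rows so that $Z$ has full row rank. There are $e^{O(nK\ell)}$ choices for its number of rows and its support. For each choice,

$$\Pi_{jl}=Q_{jl}(Z)/\det(ZZ^\top),$$

where both polynomials have degree at most $2s$ in at most $nK$ variables.

Apply the sign bound to the polynomials $Q_{jl}-y\det(ZZ^\top)$, with $y$ ranging over the multiples of $M^{-3}$ in $[-1,1]$. Choose one projection for each pattern that occurs. This gives a deterministic family of $e^{O(nK\ell)}$ projections that approximates every $\Pi$ entrywise within $M^{-3}$. The approximation changes $X-\eta v$ by at most $3/M\le 3/d$. A union bound in (2) completes the proof. ∎

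Fix atoms satisfying the lemma. Since $d\ge\Lambda$, any $O(1)$ atoms have a Gram matrix with eigenvalues in $[1/2,2]$. Comparing coefficients then gives the following fact.

**Intersection property.** Let $|T|,|T'|\le k$. A unit vector within $\theta$ of both $\operatorname{span}A_T$ and $\operatorname{span}A_{T'}$ is within $5\theta$ of $\operatorname{span}A_{T\cap T'}$. For small $\theta$, the sets must therefore meet. If they meet only in $j$, the vector is within $O(\theta)$ of $\pm a_j$.

### B.2. The Reconstruction

Write $x_H=\sum_{j\le m}w_ja_j$ and $\xi=x-x_H$. Call a dictionary of size $m$ *accurate* if

$$\mathcal L(B)\le\mathbb E\|\xi\|^2+1/d .$$

Near-optimal dictionaries are accurate, since $\mathcal L(A_{[m]})\le\mathbb E\|\xi\|^2$ and $m\ge d$.

**Lemma B.2.** *If $B$ is accurate, then $\mathbb E\|Bz-x_H\|^2\lesssim\kappa$ and $\mathcal L(B)\ge\mathbb E\|\xi\|^2-\tilde O(\kappa)$.*

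*Proof.* We use the standard bound $\mathbb E\max_P\|Pg\|^2=O(K+\log q)$ for $q$ fixed projections of rank at most $K$. Take $K=k\lceil2k\ell\rceil$ and put

$$\alpha=\sum_{j\le m}p_ju_j,\qquad\beta=\sum_{j>m}p_j(1-u_j).$$

*Step 1: reduction to single atoms.* Condition on $S$, and define $\phi(U)=\sum_{j\in S}\|P_Ua_j\|^2$. Fix a span $U$ of at most $K$ columns. For a set $J$ of at most $k$ columns, let $U_J=U+\operatorname{span}B_J$ and $Q_J=P_{U_J}-P_U$. If $J$ is the support of $z$, then

$$\|Bz\|^2\le\|P_Ux\|^2+\|Q_Jx\|^2\le\|P_Ux\|^2+2\|w\|^2\big(\phi(U_J)-\phi(U)\big)+\tfrac2d\|Q_Jg\|^2 .$$

Take expectations and use (A1). For some $\epsilon_0\lesssim1/d$ that does not depend on $U$,

$$\mathbb E[\|Bz\|^2\mid S]-\epsilon_0-\phi(U)\le2k\max_J\big(\phi(U_J)-\phi(U)\big).$$

Now argue as in greedy maximization (Nemhauser et al., 1978). Start with $U=\{0\}$, and repeatedly replace $U$ by the best $U_J$. The left side starts at most $k+1$. After each step it is at most $1-1/(2k)$ times its previous value. After $\lceil2k\ell\rceil$ steps it is at most $(k+1)/M$.

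The final $U$ uses at most $K$ columns, so $\phi(U)\le\sum_{j\in S}(1-u_j)$. Averaging over $S$,

$$\mathbb E\|Bz\|^2\le\sum_{j\le m}p_j-\alpha+\beta+\tilde O(1/d).$$

Since $\mathcal L(B)=\mathbb E\|x\|^2-\mathbb E\|Bz\|^2$, this says

$$\mathcal L(B)\ge\mathbb E\|\xi\|^2+\alpha-\beta-\tilde O(1/d). \tag{3}$$

Accuracy now gives $\alpha\le\beta+\tilde O(1/d)$.

*Step 2: both terms are small.* Choose $\eta$ attaining the infimum defining $\kappa$ within a factor of two. Apply Lemma B.1(ii) with $s=m$, multiply by $p_n-p_{n+1}$, and sum over $n>m$. Since $\sum_{n\ge1} n(p_n-p_{n+1})=k$,

$$\beta\le(1+\eta)p_{m+1}\sum_{j\le m}u_j+\tilde O\big(1/(\eta d)\big).$$

If $p_j\ge(1+2\eta)p_{m+1}$, then $(1+\eta)p_{m+1}\le(1-\eta/3)p_j$. The other $j\le m$ have total prevalence at most $2\kappa$, and they satisfy $(1+\eta)p_{m+1}\le(1+\eta)p_j$. Hence

$$\beta\le(1-\eta/3)\alpha+\eta\,\tilde O(\kappa). \tag{4}$$

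Together with Step 1, this gives $\alpha,\beta\lesssim\kappa$. Then (3) proves the lower bound on the loss.

Define $u'_j,\alpha',\beta'$ in the same way at sparsity $K'=k+kK$. Inequality (4) also holds for them, and $\alpha'\le\alpha$. So $\beta'\lesssim\kappa$.

*Step 3: comparison with a linear code.* Let $\hat a_j$ be a best $K$-sparse approximation of $a_j$, and let $\tilde x=\sum_{j\le m}w_j\hat a_j$. By (A1),

$$\mathbb E\|x_H-\tilde x\|^2=\alpha,\qquad\mathbb E\|x-\tilde x\|^2=\alpha+\mathbb E\|\xi\|^2\ge\mathcal L(B)-1/d .$$

For each input, both $\tilde x$ and $Bz$ lie in a span $V$ of at most $K'$ columns. Expanding the square gives

$$\|x-Bz\|^2\ge\|x-\tilde x\|^2+\tfrac12\|\tilde x-Bz\|^2-2\|P_V(x-\tilde x)\|^2 .$$

Thus $\mathbb E\|\tilde x-Bz\|^2\le2/d+4\,\mathbb E\|P_V(x-\tilde x)\|^2$. Finally,

$$\|P_V(x-\tilde x)\|\le\|x_H-\tilde x\|+\sum_{j>m}|w_j|\sqrt{1-u'_j}+\frac{\|P_Vg\|}{\sqrt d}.$$

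The three terms have mean squares at most $\alpha$, $k\beta'$ and $\tilde O(1/d)$. ∎

### B.3. Few Atoms Have a Second Representation

Suppose $\pi$ assigns distinct columns to the atoms in a set $G\subseteq[m]$. Call $j\in G$ *redundant* if $a_j$ is within $1/2$ of the span of at most $2k$ columns other than $\pi(j)$.

**Lemma B.3.** *In a dictionary with at most $m+1$ columns, the number of redundant atoms is*

$$O\Big(1+m-|G|+\sum_{j\in G}\|a_j-b_{\pi(j)}\|^2+\frac{m\ell}d\Big).$$

*Proof.* Choose witnessing columns for each redundant atom. Join two redundant atoms if either one uses the other's assigned column as a witness. This graph has average degree at most $4k$. It therefore has an independent set $I$ containing at least a $1/(4k+1)$ fraction of its vertices. We may assume $I$ is nonempty.

Delete the columns $\pi(I)$, leaving at most $s=m+1-|I|$ columns. At sparsity $K=2k$, we have $u_j\le1/4$ on $I$, and $u_j\le\|a_j-b_{\pi(j)}\|^2$ on $G\setminus I$. Lemma B.1(ii), with $n=m$ and $\eta=1$, gives

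$$|I|-1\le2\sum_{j\le m}u_j+O(m\ell/d)\le\frac{|I|}2+2(m-|G|)+2\sum_{j\in G}\|a_j-b_{\pi(j)}\|^2+O(m\ell/d).$$

Rearranging proves the lemma. ∎

### B.4. The Directions

**Lemma B.4.** *If $B$ is accurate, then $\sum_{j\le m}p_je_j^2\lesssim\kappa$.*

*Proof.* For a $k$-set $T\subseteq[m]$, let $D(T)$ be the mean squared distance from $x_H$ to the nearest span of $k$ columns, conditional on $S=T$. Lemma B.2 gives $\sum_T\Pr(S=T)D(T)\lesssim\kappa$.

Let $\varepsilon^2$ be the uniform average of $D(T)$, and let $\varepsilon_j^2$ be its uniform average over $T\ni j$. For $j\in T$, (A2) gives $\Pr(S=T)\ge cp_jp_m^{k-1}$. By (A3), $mp_m\ge c/\ell$. Hence

$$\sum_{j\le m}p_j\varepsilon_j^2\lesssim\kappa,\qquad\varepsilon^2=\frac1m\sum_{j\le m}\varepsilon_j^2\lesssim\kappa .$$

It suffices to prove $e_j=O(\varepsilon_j+\varepsilon)$. This is immediate for $k=1$, so let $k\ge2$. We will choose a small constant $\tau=\tau(k)$. Since $e_j\le\sqrt2$, we may assume that $\varepsilon$ and $\varepsilon_j$ are sufficiently small in terms of $k,c,\tau$.

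*Step 1: all but $\tau m$ atoms have $e_l=O(\varepsilon)$.* Constants in this step may depend on $\tau$. We show that every set $W\subseteq[m]$ of at least $\tau m$ atoms contains such an atom.

Call a $k$-set $J$ of columns *incident* to $T$ if its span is within $c/4$ of some $A_Tw$ with all $|w_l|\in[c,1/c]$. Write $P_J$ for the projection onto that span. If $J$ is incident to $T$ and $l\in T$, then $|\langle P_JA_Tw,a_l\rangle|\ge c/2$ by Lemma B.1(i). So $\|P_Ja_l\|\ge c^2/(2k)$.

Any $O(1)$ atoms satisfy $\sum_l\|P_Ja_l\|^2\le2k$. Therefore only $O(1)$ atoms have such a large projection, and each $J$ is incident to $O(1)$ sets $T$.

There are $\binom mk$ sets $J$, and $\Omega(m^k)$ sets $T\subseteq W$. By Markov's inequality, at least half of the latter have $D(T)=O(\varepsilon^2)$ and only $O(1)$ incident sets. For each such $T$, some single $J$ therefore satisfies

$$\Pr\big(\|(I-P_J)A_Tw\|\le O(\varepsilon)\ \big|\ S=T\big)=\Omega(1).$$

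Unless $(I-P_J)A_T=0$, this event confines $w$ to a slab of width $O(\varepsilon)/\|(I-P_J)A_T\|$. The density and support of $w$ are bounded, so $\|(I-P_J)A_T\|=O(\varepsilon)$. The two spans thus both have dimension $k$, and their principal angles are $O(\varepsilon)$. In particular, some column is within $O(\varepsilon)$ of $\operatorname{span}A_T$.

By pigeonhole, one column has this property for $\Omega(m^{k-1})$ sets $T\subseteq W$. Only $O(m^{k-2})$ sets share two or more atoms with a given set. Since $m$ is large, two of these sets share at most one atom. By the intersection property, the column is within $O(\varepsilon)$ of $\pm a_l$ for some $l\in W$.

*Step 2: the remaining atoms.* Let $G$ be the set of atoms from Step 1. After changing column signs, assign them distinct columns with $\|a_l-b_{\pi(l)}\|=O(\varepsilon)$. Call the other columns *spare*. There are at most $\tau m$ of them.

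Fix $j\in[m]\setminus G$, and apply Lemma B.3 to the dictionary $[B,a_j]$. Since $\varepsilon$, $1/m$ and $\ell/d$ are small, at most $C_1\tau m$ atoms are redundant, where $C_1$ depends only on $k$.

Call a $(k-1)$-set $T\subseteq[m]\setminus\{j\}$ *good* if it consists of nonredundant atoms of $G$ and $D(T\cup\{j\})\le2\varepsilon_j^2$. For small $\tau$, at least a quarter of all such sets are good.

For a good $T$, there are coefficients with $|w_l|\in[c,1/c]$ and a $k$-sparse vector $\zeta$ such that

$$\Big\|w_ja_j+\sum_{l\in T}w_lb_{\pi(l)}-B\zeta\Big\|\le\theta,\qquad\theta=O(\varepsilon_j+\varepsilon).$$

The support of $\zeta$ contains $\pi(l)$ for every $l\in T$. Otherwise, solving for $b_{\pi(l)}$ would show that $l$ is redundant. So $\zeta$ uses at most one further column $i$, and for some coefficients $t_l$,

$$\Big\|w_ja_j+\sum_{l\in T}t_lb_{\pi(l)}-\zeta_ib_i\Big\|\le\theta .$$

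The vectors $a_j$ and $b_{\pi(l)}$, $l\in T$, have least singular value at least $1/2$. Hence $|\zeta_i|\ge\|(w_j,t)\|/4\ge c/4$. Dividing by $\zeta_i$ shows that $b_i$ is within $O(\varepsilon_j+\varepsilon)$ of $\operatorname{span}A_{T\cup\{j\}}$. By the intersection property, $b_i$ cannot be assigned to an atom outside $T\cup\{j\}$. It is therefore spare.

Some spare column thus serves at least a $1/(4\tau m)$ fraction of all sets $T$. At most a $k^2/m$ fraction meet a given set. For $\tau<1/(4k^2)$, that column serves two disjoint sets. The intersection property gives $e_j=O(\varepsilon_j+\varepsilon)$. ∎

### B.5. The Activations

Lemmas B.2 and B.4 prove part (a).

**Part (b).** Let $B$ be accurate, and now put $G=\{j\le m:e_j\le1/4\}$. After changing column signs, assign distinct columns with $\|a_j-b_{\pi(j)}\|=e_j$. Lemma B.4 and (A3) give

$$\sum_{j\in[m]\setminus G}p_j\lesssim\kappa,\qquad m-|G|+\sum_{j\le m}e_j^2\lesssim\kappa m .$$

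Define a code $\zeta$ by $\zeta_{\pi(j)}=w_j$ for $j\in G$, with all other entries zero. Then $\mathbb E\|B\zeta-x_H\|^2\lesssim\kappa$. By Lemma B.2,

$$\mathbb E\|B(z-\zeta)\|^2\lesssim\kappa . \tag{5}$$

Let $G^*$ be the set of nonredundant atoms of $G$. Lemma B.3 gives $m-|G^*|\lesssim\kappa m$. For $j\in G^*$, the column $b_{\pi(j)}$ is at distance at least $1/4$ from the span of any $2k$ others. Since $z-\zeta$ is $2k$-sparse,

$$\sum_{j\in G^*}(z_{\pi(j)}-w_j)^2\le32k\,\|B(z-\zeta)\|^2 .$$

Put $\delta_j=1-\operatorname{corr}(z_{\pi(j)},w_j)^2$ for $j\in G$. The best affine prediction of $w_j$ from $z_{\pi(j)}$ has mean squared error $p_j\delta_j$. Therefore

$$p_j(1-R_j)\le p_j\delta_j\le\mathbb E(z_{\pi(j)}-w_j)^2 . \tag{6}$$

Combining these bounds with $p_m\ge c/(m\ell)$,

$$m-|G^*|+\sum_{j\in G^*}\delta_j\lesssim\kappa m . \tag{7}$$

This bounds $\sum_{j\le m}(1-R_j)$. The $w_j$ are uncorrelated, so Bessel's inequality gives $\sum_j\operatorname{corr}(z_i,w_j)^2\le1$ for each $i$. Hence $\sum_jR_j\le m$, which is the other inequality in (b).

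**Part (c).** Apply Corollary 2.2 to $x/\sqrt{k+1}$, for which $B$ remains near-optimal. Take $h=(1+cw_j)/2$, whose variance is $c^2p_j/4$. Since $k\log m\le d$, we obtain $R_j=O(d/(\nu mp_j))$. Now use (A3).

**Part (d).** Take $\rho=c/4$ and $\mathcal E=\{\|r\|<\rho,\ S\not\subseteq[m]\}$. On $\mathcal E$ we have $\|\xi\|\ge c/\sqrt2$, and so $\|Bz-x_H\|=\|\xi-r\|\ge c/4$. Lemma B.2 gives $\Pr(\mathcal E)\lesssim\kappa$. Averaging the hypothesis over $j$ gives $\Pr(S\subseteq[m])\le\psi$.

The claim is trivial unless $\psi\le1/4$ and both $d/m$ and $\Pr(\mathcal E)$ are small. In that case, (1) and $\Delta=O(1/m)$ give $\operatorname{Var}z_i\ge\mathbb Ez_i^2/2$.

Use Theorem 2.1(a) where $\|r\|\ge\rho$, and Cauchy–Schwarz elsewhere:

$$|\mathbb Ez_iw_j|\le\sqrt{\mathbb Ez_i^2}\,\Big(O(\sqrt{d/m})+\sqrt{\psi p_j+\mathbb E[w_j^2\mathbf 1_{\mathcal E}]}\Big).$$

It follows that

$$R_j\le4\psi+O\Big(\frac d{mp_j}\Big)+\frac{4\,\mathbb E[w_j^2\mathbf 1_{\mathcal E}]}{p_j}.$$

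Average over $j\le n$, using $p_j\ge c/(n\ell)$ and $\sum_jw_j^2\le k/c^2$. ∎

## C. Proofs of Corollary 2.4 and Theorem 2.5

**Proof of Corollary 2.4.** Both sizes have $\kappa=O(1/d)$. Primes denote quantities for $B'$. For $j\in G^*$, put $\Gamma_j=\max_{i'}\operatorname{corr}(z_{\pi(j)},z'_{i'})^2$. View centered random variables as vectors in $L^2$. The triangle inequality for angles between lines gives

$$1-\Gamma_j\le2\delta_j+2(1-R'_j),\qquad \Gamma_j\le2\delta_j+2R'_j .$$

By Theorem 2.3(b) and (c),

$$\sum_{j\le m}(1-R'_j)\lesssim\frac{m'}d,\qquad\sum_{j\le m}R'_j\lesssim\frac{m^2d}{m'} .$$

Sum over $G^*$, and use (7) to account for the $\delta_j$ and the remaining columns. This proves both activation bounds.

For directions, $b_{\pi(j)}$ is within $e_j+e'_j$ of a column of $B'$, up to sign. Theorem 2.3(a) and (A3) give $\sum_{j\le m}(e_j+e'_j)^2\lesssim m/d$. The remaining columns again number $\tilde O(m/d)$. ∎

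**Proof of Theorem 2.5.** The dictionary $A_{[m]}$ is $\gamma$-conditioned, so $B$ is accurate. Applying Lemma B.2 to an unconstrained near-optimal dictionary gives $\mathcal L_m^*\ge\mathbb E\|\xi\|^2-\tilde O(\kappa)$. This proves the loss bound.

Inequalities (5) and (6) use only accuracy. Conditioning turns (5) into $\mathbb E\|z-\zeta\|^2\lesssim\kappa/\gamma^2$. Sum (6) over $G$, and add the prevalence of $[m]\setminus G$, to obtain

$$\sum_{j\le m}p_j(1-R_j)\lesssim\kappa/\gamma^2 .$$

Since $p_j\ge c/(n\ell)$ for $j\le n$, the result follows. ∎
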